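# The Number of Multipliers in Optimality Conditions Using Approximations for Discontinuous Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

In the necessary conditions of Khanh and Tuan for discontinuous vector problems, the Lagrange multipliers depend on the direction. We study how many multipliers, fixed in advance, serve all directions. The image spaces are finite dimensional, the cones $C$ and $K$ are pointed with nonempty interior, and the constraint mapping is continuous at the solution. Let $C$ and $K$ be products of orthants, Lorentz cones and semidefinite cones, with ranks $\ell_C,\ell_K$ and total dimension $d$. We prove that $N$ multipliers suffice for all problems with $W^{1,p}$ data, in any finite number of variables, if and only if $p\ge d-\min\{N,\ell_C\}-\min\{N,\ell_K\}$. The "only if" part holds for all cones, with lengths of chains of faces in place of ranks. For unconstrained problems with $W^{1,1}$ data and a polyhedral ordering cone, the number needed equals, up to one, the treewidth of a graph of the cone. The same threshold governs a second-order rule with an envelope-like term, under boundedness assumptions on the approximations.

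## 1. Introduction

Approximations were introduced by Jourani and Thibault [14] and carried to the second order by Allali and Amahroq [1]. They are defined by an expansion at one point, and so serve as generalized derivatives even for discontinuous mappings. Khanh and Tuan [16] applied them to the problem

$$\text{(P)}\qquad \min f(x),\ \text{ s.t. } g(x)\in -K,$$

where $f:X\to Y$, $g:X\to Z$, and $Y$ is ordered by a cone $C$. Their Theorem 3.1 concerns a local weakly efficient solution $x_0$. For each direction $u$ it provides a nonzero $(y^*,z^*)\in C^*\times K^*$, and operators $P,Q$ obtained from the approximations of $f,g$, such that

$$\langle y^*,Pu\rangle+\langle z^*,Qu\rangle\ge0,\qquad \langle z^*,g(x_0)\rangle=0. \tag{1}$$

The multiplier may change with $u$. The second-order necessary conditions of [16], Theorems 4.1 and 4.7, were corrected in [17], and the envelope-like effect of Kawasaki [15] was brought into this setting in [18]. For sharp second-order conditions with smooth data, see [2, 9, 20].

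For data continuous near $x_0$, rules with a single multiplier are classical. They come from Halkin's fixed point method [10, 11] or from approximate Jacobians [19]. The role of continuity for data differentiable at $x_0$ is examined in [3, 8]. With set-valued derivatives and no continuity, elementary arguments bound the number of multipliers by $\dim X+1$, or by the number of extreme rays of the dual cones. For a matrix inequality, neither gives a finite bound independent of $X$.

Our aim is to determine when $N$ multipliers are enough. We measure regularity by an integer $k$. Every mapping is $0$-continuous, and $W^{1,k}$ mappings are $k$-continuous (Definition 2.2). Let $d=\dim Y+\dim Z$, and let $\ell_C,\ell_K$ be the greatest lengths of chains of nonzero faces of $C^*,K^*$. Put

$$\kappa_N=d-\min\{N,\ell_C\}-\min\{N,\ell_K\}. \tag{2}$$

For products of orthants, Lorentz cones and semidefinite cones, we prove that $N$ multipliers suffice for all $k$-continuous problems, with $g$ continuous at $x_0$, exactly when $k\ge\kappa_N$ (Theorem 3.5). Thus additional multipliers compensate for a loss of regularity until the ranks are reached. Below that level, no number of multipliers suffices for all problems. Theorem 3.7 treats polyhedral cones, and Theorems 4.2 and 4.4 give second-order rules.

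Our scope is narrower than that of [16] in some respects. The space $X$ is any normed space and our first-order rule needs no compactness, but $Y$ and $Z$ are finite dimensional and both cones are pointed with nonempty interior. In the lower bounds, $\dim X$ depends on $N$ and on the cones. Sufficient optimality conditions are not considered.

We write $C^*$ for the positive dual cone, co for the convex hull, $\mathcal H^s$ for Hausdorff measure, and $t^+=\max\{t,0\}$. A polyhedron is a finite union of simplices. Closures of sets of linear or bilinear mappings are taken for pointwise convergence. Since the image spaces are finite dimensional, norm bounded sets have compact closures.

Section 2 contains the analytic and geometric tools. Section 3 deals with first-order conditions and their sharpness, and Section 4 with second-order conditions.

## 2. Preliminaries

Throughout, $X$ is a normed space, and $Y\neq\{0\}$ and $Z$ are Euclidean spaces. The cones $C,K$ are closed, convex and pointed, with nonempty interior. The unconstrained case $Z=\{0\}$ is allowed; then $\ell_K=0$ and all objects attached to $K$ are omitted.

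We fix a feasible $x_0$ and normalize $f(x_0)=0$. We write $x_0\in\mathrm{LWE}(f,g)$ if no feasible $x$ near $x_0$ has $f(x)\in-\operatorname{int}C$. Put $F=(f,g)$ and $D=C\times K$, fix $e\in\operatorname{int}D$, and set

$$\Delta=\{\lambda\in D^*\mid\langle\lambda,e\rangle=1\},\quad \Delta_C=\Delta\cap(Y\times\{0\}),\quad \Delta_K=\Delta\cap(\{0\}\times Z).$$

These are compact convex bases of $D^*$, $C^*$ and $K^*$. Let $\mathcal T_N=\Delta_C^N\times\Delta_K^N$. For $T\in\mathcal T_N$, the notations $\mu\in T$ and $\operatorname{co}T$ refer to the set of entries of $T$.

**Definition 2.1** [14, 1]. A set $A_h$ of bounded linear mappings is a *first-order approximation* of $h$ at $x_0$ if
$$h(x_0+u)-h(x_0)\in A_hu+o(\|u\|).$$
A pair $(A_h,B_h)$, where $B_h$ consists of bounded bilinear mappings, is a *second-order approximation* if moreover
$$h(x_0+u)-h(x_0)\in A_hu+B_h(u,u)+o(\|u\|^2).$$

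The next notion is a $k$-dimensional form of approximation in graph, as used by Cellina [7].

**Definition 2.2.** $F$ is *$k$-continuous* near $x_0$ if $x_0$ has an open neighborhood $U$ with the following property. For each polyhedron $\Sigma\subseteq U$ of dimension at most $k$ and each $\varepsilon>0$, there is a continuous $G:\Sigma\to Y\times Z$ such that every $x\in\Sigma$ admits $x'$ with $\|x-x'\|<\varepsilon$ and $\|G(x)-F(x')\|<\varepsilon$.

Every mapping is $0$-continuous, and a continuous one is $k$-continuous for all $k$. The following proposition adapts known arguments on vanishing mean oscillation and generic restrictions [5, 4].

**Proposition 2.3.** *Let $X=\mathbb R^n$. Then $F$ is $k$-continuous near $x_0$ if, in some neighborhood of $x_0$, either*

(i) *$k\le n$ and the set of discontinuities of $F$ is $\mathcal H^{n-k}$-null, or*

(ii) *$k\ge1$ and $F$ is any representative of an element of $W^{1,k}$.*

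*Proof.* We may assume that $k\le n$ and, after enlarging $\Sigma$, that it is a union of $k$-simplices.

(i) The projection of the discontinuity set along each of these simplices is null. So for almost every small $y$ that set misses $\Sigma+y$. Take $G=F(\cdot+y)$.

(ii) After a cutoff away from $\Sigma$, assume $F\in W^{1,k}(\mathbb R^n)$.

If $k=1$, choose smooth $F_j\to F$ almost everywhere with $\sum\|F_{j+1}-F_j\|_{W^{1,1}}<\infty$. By Fubini's theorem, for almost every $y$ both properties hold on each segment of $\Sigma+y$. Hence $F_j$ converges uniformly on $\Sigma+y$ to a mapping that equals $F$ on a dense subset. For small $y$, its translate is the required $G$.

If $k\ge2$, the maximal function $H$ of $\|\nabla F\|$ belongs to $L^k$. Put $H=\infty$ at points that are not Lebesgue points of the given representative. Let $F_\rho(x)$ be the mean of $F$ over the ball $B(x,\rho)$. We have $\|\partial_\rho F_\rho(a)\|\le H(a)$, and $\|\nabla F_\rho\|\le2^nH(a)$ on $B(a,\rho)$. Hence
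$$\|F_\rho(x)-F(a)\|\le(1+2^n)\rho H(a)\quad\text{if }\|x-a\|<\rho.$$
By Fubini's theorem, $H\in L^k(\Sigma+y)$ for some arbitrarily small $y$. For $x\in\Sigma+y$ and small $\rho$, the set $V=(\Sigma+y)\cap B(x,\rho)$ has measure comparable to $\rho^k$. So it contains a point $a$ with $(\rho H(a))^k\le c\int_VH^k\,d\mathcal H^k$. This bound tends to zero with $\rho$, uniformly in $x$. Take $G=F_\rho(\cdot+y)$ with $\rho$ small. □

**Definition 2.4.** Let $\Gamma\subseteq\mathbb R^s$ be a pointed closed convex cone with nonempty interior. Its *length* $\ell(\Gamma)$ is the greatest number of members of a chain of nonzero faces. It is *$r$-decomposable* if there are continuous mappings $\pi:\operatorname{int}\Gamma\to\mathbb R^{s-r}$, $\alpha_j:\operatorname{int}\Gamma\to(0,\infty)$ and $\tau_j:\mathbb R^{s-r}\to\Gamma\setminus\{0\}$ with
$$\lambda=\sum_{j=1}^r\alpha_j(\lambda)\,\tau_j(\pi(\lambda))\quad\text{for all }\lambda\in\operatorname{int}\Gamma.$$
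It is *triangular* if it is $\ell(\Gamma)$-decomposable.

In (2), $\ell_C=\ell(C^*)$ and $\ell_K=\ell(K^*)$.

**Proposition 2.5.**

(i) *An $r$-decomposable cone with $r\geq 2$ is $(r-1)$-decomposable.*

(ii) *Every $\Gamma$ with $s\ge2$ is $2$-decomposable.*

(iii) *Finite products of half-lines, Lorentz cones and cones of real symmetric or complex Hermitian positive semidefinite matrices are triangular.*

*Proof.* (i) Add the parameter $t=\log(\alpha_r/\alpha_{r-1})$ and replace $\tau_{r-1},\tau_r$ by $\tau_{r-1}+\exp(t)\tau_r$.

(ii) Take a boundary point $a\ne0$ and a nonzero $\varphi\in\Gamma^*$ vanishing at $a$. On $\operatorname{int}\Gamma$ the function $t(\lambda)=\max\{t\mid\lambda-ta\in\Gamma\}$ is finite, positive and concave. The vector $\lambda-t(\lambda)a$ is nonzero, and is a continuous, positively homogeneous function of the class of $\lambda$ modulo $\mathbb Ra$. The classes with $\varphi=1$ form an open convex set of dimension $s-2$, which is homeomorphic to $\mathbb R^{s-2}$.

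(iii) Both $r$ and $\ell$ add under products, and the half-line is trivial. The Lorentz cone has length 2. In its form $\{(a,b,z)\mid a,b\ge0,\ ab\ge\|z\|^2\}$, interior points satisfy
$$(a,b,z)=a(1,\|\theta\|^2,\theta)+(b-\|z\|^2/a)(0,1,0),\qquad\theta=z/a.$$
Faces of the semidefinite cone of order $q$ correspond to subspaces, so its length is $q$. The Cholesky factorization writes a positive definite matrix as $\sum_{j=1}^q\alpha_jc_jc_j^*$, where the $c_j$ are the columns of a unit lower triangular matrix. The entries below the diagonal are the $s-q$ real parameters. □

The cones in (iii) are self-dual, and their length is their usual rank.

**Definition 2.6.** The pair $(C,K)$ has *$(k,N)$-traps* if, for each $\eta>0$, there are a polyhedron $\Theta$ of dimension at most $k$ and a continuous $\tau:\Theta\to\mathcal T_N$ with the following property. For every continuous $(y^*,z^*):\Theta\to\Delta_C\times\Delta_K$, there is $\theta$ such that both $y^*(\theta)$ and $z^*(\theta)$ lie within $\eta$ of $\operatorname{co}\tau(\theta)$.

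A tree decomposition of a graph assigns to each vertex $a$ a nonempty subtree $\Theta_a$ of a finite tree $\Theta$, so that adjacent vertices receive intersecting subtrees. The *bag* of a node is the set of vertices whose subtrees contain it. The *treewidth* is the least possible size of a largest bag, minus one.

**Lemma 2.7.**

(i) *If $C^*,K^*$ are triangular, or if $N\le2$, then $(C,K)$ has $(\kappa_N,N)$-traps.*

(ii) *If $Z=\{0\}$ and $\Delta_C$ is a polytope whose graph has treewidth $t$, then there are $(1,t+1)$-traps.*

*Proof.* (i) By Proposition 2.5, $C^*$ is $\min\{N,\ell_C\}$-decomposable, and likewise for $K^*$. The two parameter spaces have total dimension $\kappa_N$. Contract $\Delta_C$ and $\Delta_K$ towards relative interior points, moving each point by less than $\eta$. Composing with the two mappings $\pi$ gives a continuous $\bar\pi:\Delta_C\times\Delta_K\to\mathbb R^{\kappa_N}$.

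Let $\Theta$ be a cube containing its range. Let $\tau(\theta)$ list the normalized vectors $\tau_j$ of both cones, with repetitions if needed. By Brouwer's theorem, $\theta\mapsto\bar\pi(y^*(\theta),z^*(\theta))$ has a fixed point. There the contracted vectors belong to $\operatorname{co}\tau(\theta)$.

(ii) Take a tree decomposition with bags of size at most $t+1$, and choose a root. At each node let $\tau$ be a list containing the bag. When passing to a child, keep one position for each vertex common to the two bags. Interpolate linearly on edges. Then $a\in\tau(\theta)$ whenever $\theta\in\Theta_a$.

Suppose $y^*(\theta)\notin\operatorname{co}\tau(\theta)$ for all $\theta$. Metric projection gives affine functions $h_\theta$, continuous in $\theta$, that are negative on $\operatorname{co}\tau(\theta)$ and positive at $y^*(\theta)$. The vertices of a polytope lying in an open half-space induce a connected subgraph. Hence
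$$\Theta(\theta)=\bigcup\{\Theta_a\mid h_\theta(a)>0\}$$
is a nonempty subtree missing $\theta$. Moreover $\Theta(\theta)\subseteq\Theta(\theta')$ for $\theta'$ near $\theta$.

At each node $\theta$ select the edge leading towards $\Theta(\theta)$. There are more nodes than edges, so some edge is selected at both ends. For $\theta$ on this edge, $\Theta(\theta)$ lies on one side of it. The side is locally constant but differs at the two ends, a contradiction. □

Put $\hat F=\big(f/(1+\|f\|),\,g/(1+\|g\|)\big)$. This mapping is bounded, and it is $k$-continuous when $F$ is.

**Definition 2.8.** A *descent set* is an open set $\Omega\subseteq X\times(\Delta_C\cup\Delta_K)$ with convex sections $\Omega_\mu\subseteq X$, for which there are $a_i\to x_0$ and $s_i\to0^+$ such that each point of $\Omega$ has a neighborhood $V$ with

$$\sup_{(w,\mu)\in V}\langle\mu,\hat F(a_i+s_iw)\rangle<0\quad\text{for all large } i. \tag{3}$$

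The next proof combines a continuous selection with a coincidence argument, in the manner of Browder [6]. Case (b) uses a transversal flat as in Horn [12].

**Lemma 2.9.** *Let $x_0\in\mathrm{LWE}(f,g)$, let $F$ be $k$-continuous near $x_0$, and let $\Omega$ be a descent set. Assume that either*

(a) *$(C,K)$ has $(k,N)$-traps, or*

(b) *all $\Omega_\mu$ are invariant under translation by one subspace of codimension less than $N+k$.*

*Then $\bigcap_{\mu\in T}\Omega_\mu=\emptyset$ for some $T\in\mathcal T_N$.*

*Proof.* Otherwise a finite partition of unity gives a continuous $u:\mathcal T_N\to X$ with $u(T)\in\Omega_\mu$ for all $\mu\in T$.

In case (b) we first modify $u$. We may take its values in a complement $X_1$ of the subspace. Regard $T$ as a list of $N$ pairs. For a pair $\nu=(y^*,z^*)$, the set $\operatorname{co}\{u(T)\mid \nu\text{ occurs in }T\}$ is compact and lies in $\Omega_{y^*}\cap\Omega_{z^*}$. Any $N$ of these sets intersect. Map $X_1$ linearly to $\mathbb R^{N-1}$ with a kernel of dimension at most $k$, and apply Helly's theorem to the images. We obtain a flat of dimension at most $k$ that meets all the sets. Selecting again, we may assume in case (b) that $N=1$ and that $u$ takes its values in a simplex $\Theta$ of dimension at most $k$.

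In both cases the set $\{(u(T),\mu)\mid\mu\in T\}$ is compact. By (3), there is $\rho>0$ such that, for each large $i$ and some $\delta=\delta_i>0$,

$$\langle\mu,\hat F(a_i+s_iw)\rangle\le-2\delta\quad\text{if }\mu\in T,\ \|w-u(T)\|<2\rho. \tag{4}$$

Fix a large $i$. In case (a), take a trap $(\Theta,\tau)$ with $\eta=\delta/2$, and a piecewise affine $\gamma$ within $\rho$ of $u\circ\tau$. In case (b), let $\gamma$ be the inclusion of $\Theta$. The set $\gamma(\Theta)$ is bounded independently of $i$. So we may assume that $\Sigma=a_i+s_i\gamma(\Theta)$ lies in an open set on which $k$-continuity applies and $\hat F\notin-\operatorname{int}D$.

Apply Definition 2.2 to $\hat F$ and $\Sigma$, with $\varepsilon<\rho s_i$ small enough that $\varepsilon\max_\Delta\|\lambda\|<\delta/2$ and the points $x'$ stay in that open set. Write $G(\theta)$ for $G(a_i+s_i\gamma(\theta))$. Each $\hat F(x')$ has a nonnegative pairing with some element of $\Delta$. By a partition of unity, there is therefore a continuous $\lambda$ from $\Theta$ to the relative interior of $\Delta$ with

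$$\langle\lambda(\theta),G(\theta)\rangle>-\delta/2. \tag{5}$$

Each $\lambda(\theta)$ is a convex combination of vectors $y^*(\theta)\in\Delta_C$ and $z^*(\theta)\in\Delta_K$ that depend continuously on $\theta$.

There are $\theta$ and $T$ such that $\|\gamma(\theta)-u(T)\|\le\rho$ and both $y^*(\theta),z^*(\theta)$ lie within $\delta/2$ of $\operatorname{co}T$. In case (a) this is the trap property. In case (b), take a fixed point of $\theta\mapsto u(y^*(\theta),z^*(\theta))$. For the corresponding $x'$, (4) and $\|\hat F\|\le2$ give $\langle\lambda(\theta),\hat F(x')\rangle\le-\delta$. This contradicts (5). □

**Lemma 2.10.** *Let $E\subseteq X^*\times\mathbb R$ be convex and weak\* compact. If $\max_{(\xi,a)\in E}(\langle\xi,w\rangle+a)\ge0$ for all $w\in X$, then $E$ meets $\{0\}\times\mathbb R_+$.*

*Proof.* Otherwise strict separation gives $w\in X$ and $s\ge0$ with $\max_E(\langle\xi,w\rangle+sa)<0$. Increase $s$ slightly and divide by it. □

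The last lemma explains the appearance of the lengths in (2). Descending through faces by subtraction is the idea behind the bound on the Carathéodory number in [13]. Here we need a continuous version of that process.

**Lemma 2.11.** *Let $\Pi=\Pi_C\times\Pi_K$, where $\Pi_C\subseteq C^*$ and $\Pi_K\subseteq K^*$ are polyhedral cones of dimension at most $N$. Let $0\le i<\kappa_N$. Then $\Delta\setminus\Pi\ne\emptyset$, and every piecewise affine mapping $\chi$ from the boundary of an $i$-simplex into $\Delta\setminus\Pi$ has a piecewise affine extension to the simplex with values in $\Delta\setminus\Pi$.*

*Proof.* Put $m=d-\kappa_N$. The smallest face of $D^*$ containing $\lambda$ is
$$\Phi(\lambda)=\{\mu\in D^*\mid\lambda-\varepsilon\mu\in D^*\text{ for some }\varepsilon>0\}.$$
A decreasing chain of faces $\Phi(\lambda)$ with $\lambda\in\Pi$ has at most $m$ strict steps. Indeed, at each such step the factor in $C^*$ or the factor in $K^*$ decreases. The first can decrease at most $\ell_C$ times. It can also decrease at most $N$ times, because its intersection with $\Pi_C$ is a face of $\Pi_C$ that decreases strictly with it. The second factor is treated alike.

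Let $p_1,\dots,p_q$ be nonzero generators of $\Pi$. Choose a $d$-dimensional polyhedral cone $\Gamma\subseteq D^*$ that contains $\Pi$ and the range of $\chi$, and satisfies

$$\lambda\in\Pi,\ p_j\in\Phi(\lambda)\ \Longrightarrow\ \lambda-\varepsilon p_j\in\Gamma\text{ for some }\varepsilon>0. \tag{6}$$

Finitely many generators achieve (6). For each sum $p_I=\sum_{l\in I}p_l$ and each $p_j\in\Phi(p_I)$, include one vector $p_I-\varepsilon p_j\in D^*$. If $\lambda$ is a strictly positive combination of the $p_l$, $l\in I$, then $\Phi(\lambda)=\Phi(p_I)$ and $\lambda-cp_I\in\Pi$ for small $c>0$. This gives (6).

The functions $t_j(\lambda)=\max\{t\mid\lambda-tp_j\in\Gamma\}$ are continuous on $\Gamma$, being minima of finitely many linear functions. Define a continuous $\Psi:\Gamma\to\Gamma$ by
$$\lambda^0=\lambda,\qquad\lambda^j=\lambda^{j-1}-t_j(\lambda^{j-1})p_j,\qquad\Psi(\lambda)=\lambda^q.$$
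Suppose $\Psi(\lambda)\in\Pi$. Then all $\lambda^j$ lie in $\Pi$, and $p_j\notin\Phi(\lambda^j)$ by (6) and maximality. The faces $\Phi(\lambda^j)$ decrease, and they do so strictly whenever $t_j(\lambda^{j-1})>0$. The last one contains no $p_j$, so $\lambda^q=0$. Hence $\lambda$ belongs to the union $E\subseteq\Pi$ of the cones generated by at most $m$ of the $p_j$. We have shown that
$$\Psi(\Gamma\setminus E)\subseteq\Gamma\setminus\Pi.$$
As $m<d$, it follows that $\Delta\setminus\Pi\ne\emptyset$.

Let $i\ge1$. The set $E-\mathbb R_+\operatorname{range}\chi$ has dimension at most $m+i<d$. Choose a point of $\Gamma$ outside it. The segments joining this point to the range of $\chi$ miss $E$. Therefore $\Psi\circ\chi$ is null-homotopic in $\Gamma\setminus\Pi$.

For $\lambda\notin\Pi$, the segment $[\lambda,\Psi(\lambda)]$ misses $\Pi$, since $\lambda-\Psi(\lambda)\in\Pi$. So $\chi$ is also null-homotopic in $\Gamma\setminus\Pi$. Dividing by $\langle\cdot,e\rangle$ gives a continuous extension into $\Delta\setminus\Pi$. Finally, interpolate it on a fine triangulation on whose boundary simplices $\chi$ is affine. □

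## 3. First-order optimality conditions

For a first-order approximation $A$, bounded or not, let
$$\tilde A=\operatorname{cl}\operatorname{co}\{L/(1+\|L\|)\mid L\in A\}.$$
We say that *rule* $(\mathrm R_N)$ holds if there are $(y_j^*,z_j^*)\in C^*\times K^*$, $j=1,\dots,N$, not all zero, and $P_j\in\tilde A_f$, $Q_j\in\tilde A_g$ such that

$$\sum_{j=1}^N(y_j^*\circ P_j+z_j^*\circ Q_j)=0,\qquad\langle z_j^*,g(x_0)\rangle=0\ \text{ for all }j. \tag{7}$$

In that case, for every $u$, one of these $N$ fixed quadruples has a nonzero multiplier and satisfies (1).

**Theorem 3.1** (Necessary condition). *Let $A_f,A_g$ be first-order approximations at $x_0\in\mathrm{LWE}(f,g)$. Let $g$ be continuous at $x_0$ and $F$ be $k$-continuous near $x_0$. If $(C,K)$ has $(k,N)$-traps, or if $\dim X<N+k$, then $(\mathrm R_N)$ holds. In particular, it holds when $C^*,K^*$ are triangular and $k\ge\kappa_N$.*

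*Proof.* For $y^*\in\Delta_C$ let
$$\Omega_{y^*}=\{u\mid\max_{P\in\tilde A_f}\langle y^*,Pu\rangle<0\}.$$
For $z^*\in\Delta_K$, define $\Omega_{z^*}$ in the same way from $\tilde A_g$ if $\langle z^*,g(x_0)\rangle=0$, and put $\Omega_{z^*}=X$ otherwise. The resulting set $\Omega$ is open and has convex sections.

We check (3) with $a_i=x_0$ and $s_i=1/i$. At points with $\langle z^*,g(x_0)\rangle<0$ it follows from the continuity of $g$ at $x_0$. At any other point of $\Omega$, let $h$ be the relevant one of $f,g$. On a bounded neighborhood of that point, $\langle\mu,Lw\rangle\le-2c(1+\|L\|)$ for all $L\in A_h$ and some $c>0$. Write
$$h(x_0+s_iw)=h(x_0)+s_iLw+o(s_i),\qquad r=s_i(1+\|L\|)\ge s_i.$$
For large $i$, this vector has pairing at most $-cr$ with $\mu$, and norm at most $\|h(x_0)\|+c'r$. So the supremum in (3) is at most $-cs_i/(1+\|h(x_0)\|+c's_i)$.

Take $T$ from Lemma 2.9 and discard its entries with $\langle z^*,g(x_0)\rangle<0$. Let $E$ be the convex hull of the union of the sets $y^*\circ\tilde A_f$ and $z^*\circ\tilde A_g$ over the remaining entries. Then $\max_{\xi\in E}\langle\xi,u\rangle\ge0$ for all $u$. Lemma 2.10, applied to $E\times\{0\}$, gives $0\in E$. Absorbing the convex weights into the multipliers yields (7). □

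**Remark 3.2.** If $A$ is bounded, each element of $\tilde A$ is a positive multiple of an element of $\operatorname{cl}\operatorname{co}A$, so the latter set may be used in (7).

Rule $(\mathrm R_N)$ also implies the conclusion of [16, Theorem 3.1] under the hypotheses made there. These include a bounded $A_g$, which makes $g$ continuous at $x_0$. Given $u$, one of the terms $\langle y_j^*,P_ju\rangle$, $\langle z_j^*,Q_ju\rangle$ with a nonzero multiplier is nonnegative. Take a sequence in the approximation that maximizes the corresponding normalized pairing. Asymptotic p-compactness (recalled in Section 4) then supplies the required limit or recession operator.

**Example 3.3.** Let $X=Y=\mathbb R^3$, $C=\mathbb R^3_+$, $Z=\{0\}$, $x_0=0$ and $e=(1,1,1)$. With $e_l$ the unit vectors and arbitrary functions $\vartheta_l:X\to[0,3]$, put
$$f(x)=-(x_1+x_2+x_3)e+\sum_{l=1}^3\vartheta_l(x)\,x_l\,(3e_l-2e).$$
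Constant $\vartheta_l\in[0,3]$ give the elements of a compact convex approximation $A_f$.

Condition (1) holds for every $u$. If a largest coordinate $u_l$ is positive, take $y^*=e_l$, $\vartheta_l=3$ and the other two zero. Otherwise take all $\vartheta_l=0$. So [16, Theorem 3.1] with this approximation cannot reject $x_0$.

On the other hand, any two points of $\Delta_C$ both have their $l$th coordinate at most $2/3$ for some $l$. Both then satisfy $\langle y^*,Pe_l\rangle\le-1$ for all $P\in A_f$, and $(\mathrm R_2)$ fails. Since $\kappa_2=1$, Theorem 3.1 rejects $x_0$ whenever the $\vartheta_l$ belong to $W^{1,1}_{\rm loc}$, even if their discontinuities are dense.

We now show that the level $\kappa_N$ cannot be lowered for any pair of cones.

**Theorem 3.4** (Lower bound). *Let $0\le k<\kappa_N$. There are $n$ and a problem* (P) *on $\mathbb R^n$, with $x_0=0\in\mathrm{LWE}(f,g)$, $F(0)=0$ and compact convex first-order approximations $A_f,A_g$, such that:*

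(i) *$F$ is locally Lipschitz outside finitely many subspaces of codimension $k+1$, is $k$-continuous, and belongs to $W^{1,p}_{\rm loc}$ for $1\le p<k+1$;*

(ii) *for any nonzero $y_1^*,\dots,y_N^*\in C^*$ and $z_1^*,\dots,z_N^*\in K^*$, there is $u$ with $\langle y_j^*,Pu\rangle<0$ and $\langle z_j^*,Qu\rangle<0$ for all $j$, $P\in A_f$ and $Q\in A_g$.*

*Thus $(\mathrm R_N)$ fails, and no $N$ multipliers serve all directions in* (1), *even if $P,Q$ may depend on $u$.*

*Proof. Step 1.* We construct $\varepsilon>0$ and, for all $i\le k$ and $T_0,\dots,T_i\in\mathcal T_N$, a piecewise affine mapping $\chi[T_0,\dots,T_i]$ from the standard $i$-simplex into $\Delta$, with two properties:

($\alpha$) its restriction to the facet opposite vertex $l$ is the mapping attached to the list with $T_l$ deleted;

($\beta$) every point $\lambda$ of its range satisfies $\max_l\operatorname{dist}(\lambda,\operatorname{co}T_l)\ge2\varepsilon$.

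We use induction on $i$, with finitely many distinct mappings at each level, decreasing $\varepsilon$ as we go. At level $i$, property ($\alpha$) prescribes a boundary mapping, which is empty if $i=0$. It is well defined by ($\alpha$) at the preceding level, satisfies ($\beta$), and comes from a finite collection.

Fix one such boundary mapping, and let $\mathcal C$ be the closure of the set of lists that prescribe it. Property ($\beta$) persists on $\mathcal C$. So for a list in $\mathcal C$, the boundary mapping avoids the intersection $\Pi$ of the convex cones generated by the $T_l$. Lemma 2.11 gives an extension avoiding $\Pi$. This extension satisfies ($\beta$) with some positive constant, for this list and all nearby ones. Finitely many such neighborhoods cover $\mathcal C$, which completes the induction.

*Step 2.* Choose $T^1,\dots,T^n$, with $n\ge k+2$, so that each $T\in\mathcal T_N$ is entrywise within $\varepsilon$ of some $T^l$. Let
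$$O_l=\{\lambda\in\Delta\mid\operatorname{dist}(\lambda,\operatorname{co}T^l)\le\varepsilon\},$$
let $\pi_l$ be the metric projection onto $O_l$, and put
$$b_l(\lambda)=\lambda-\pi_l\lambda-\langle\lambda-\pi_l\lambda,\pi_l\lambda\rangle e.$$
For $\mu\in\Delta$ we have $\langle\mu,b_l(\lambda)\rangle=\langle\lambda-\pi_l\lambda,\mu-\pi_l\lambda\rangle$. Hence, for $\lambda\in\Delta$,

$$\langle\mu,b_l(\lambda)\rangle\le0\ \ (\mu\in O_l),\qquad\langle\lambda,b_l(\lambda)\rangle=\operatorname{dist}(\lambda,O_l)^2. \tag{8}$$

By ($\alpha$), the mappings $\chi[T^{l_0},\dots,T^{l_i}]$ with $l_0<\dots<l_i$ form one piecewise affine mapping $\chi$ on the $k$-skeleton of the standard simplex of $\mathbb R^n$.

Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the ordered coordinates of $x$. If $x_{(1)}>0$, put
$$\omega_l(x)=\big(x_l-\max\{x_{(k+2)},x_{(1)}/2\}\big)^+.$$
At most $k+1$ of these numbers are positive. If $x_{(1)}>x_{(k+2)}$, their sum is positive, and we set $\lambda(x)=\chi\big(\omega(x)/\sum_l\omega_l(x)\big)$. If $x_{(1)}=x_{(k+2)}$, set $\lambda(x)=\chi[T^l]$ for the first $l$ with $x_l=x_{(1)}$. By ($\beta$), in both cases

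$$x_l\ge x_{(1)}/2\quad\text{and}\quad\operatorname{dist}(\lambda(x),O_l)\ge\varepsilon\quad\text{for some }l. \tag{9}$$

With $R=4n/\varepsilon^2$, define
$$F(x)=-\Big(\sum_lx_l\Big)e+R\sum_lx_l^+\,b_l(\lambda(x)),$$
where the last sum is zero if $x_{(1)}\le0$. If $x_{(1)}>0$, then (8) and (9) give
$$\langle\lambda(x),F(x)\rangle\ge-nx_{(1)}+R\varepsilon^2x_{(1)}/2>0.$$
For any other $x\ne0$, $F(x)$ is a positive multiple of $e$. So $F(x)\notin-D$ for $x\ne0$, and $0\in\mathrm{LWE}(f,g)$.

Let $A$ consist of the linear mappings whose $l$th column lies in $-e+R\operatorname{co}(\{0\}\cup b_l(\Delta))$ for each $l$. This set is compact and convex, and $F(x)\in Ax$. Its two projections are the approximations $A_f,A_g$. Normalize the vectors in (ii) to obtain $T\in\mathcal T_N$. All entries of $T$ lie in one $O_l$. For the $l$th unit vector $u$, (8) gives $\langle\mu,Lu\rangle\le-1$ for all $\mu\in T$ and $L\in A$. This proves (ii).

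Finally, let $S$ be the union of the subspaces on which $k+2$ coordinates coincide. The mappings $\chi,b_l,\omega_l$ are Lipschitz, and
$$\sum_l\omega_l(x)\ge\min\{x_{(1)}-x_{(k+2)},\,x_{(1)}/2\}.$$
Also, $F$ is continuous where $x_{(1)}=0$. Hence $F$ is locally Lipschitz off $S$, with $\|\nabla F(x)\|\le c(1+\|x\|/\operatorname{dist}(x,S))$. This bound is locally $p$-integrable for $p<k+1$. For $k\ge1$, almost every line parallel to a coordinate axis misses $S$, so $F\in W^{1,p}_{\rm loc}$. Proposition 2.3(i) gives $k$-continuity. □

**Theorem 3.5** (The exact number of multipliers). *Assume that $C^*,K^*$ are triangular, or that $N\le2$. Consider all problems* (P) *with these cones, all $x_0\in\mathrm{LWE}(f,g)$ at which $g$ is continuous, and all first-order approximations at $x_0$.*

(i) *Rule $(\mathrm R_N)$ holds whenever $F$ is $k$-continuous near $x_0$ if and only if $k\ge\kappa_N$.*

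(ii) *Let $1\le p<\infty$. Rule $(\mathrm R_N)$ holds whenever $X$ is finite dimensional and $F\in W^{1,p}$ near $x_0$ if and only if $p\ge\kappa_N$.*

*The "only if" parts hold for all cones and all $N$.*

*Proof.* Sufficiency follows from Lemma 2.7(i), Theorem 3.1 and Proposition 2.3(ii). For necessity, apply Theorem 3.4 with the given $k$ in (i), and with $k=\kappa_N-1$ in (ii). □

**Example 3.6.** Take a scalar objective and one real symmetric matrix inequality of order $q$. Then $\kappa_N=q(q+1)/2-\min\{N,q\}$. For $W^{1,p}$ data, $q$ multipliers suffice if $p\ge q(q-1)/2$, and for smaller $p$ there is no bound independent of the number of variables. For $q=3$ the least sufficient number is as follows.

| $p$ | $[1,3)$ | $[3,4)$ | $[4,5)$ | $[5,\infty)$ |
|---|---|---|---|---|
| multipliers | unbounded | 3 | 2 | 1 |

For $q$ objectives with the Pareto order and $q'$ scalar inequalities, $\kappa_N=(q-N)^++(q'-N)^+$.

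For general polyhedral cones a different invariant appears. We use the theorem of Seymour and Thomas [21]: a graph of treewidth $t$ has a *bramble of order $t+1$*. This is a family of connected vertex sets, any two of which intersect or are joined by an edge, such that every set of at most $t$ vertices misses some member.

**Theorem 3.7** (Polyhedral cones). *Let $Z=\{0\}$, let $C$ be polyhedral, and let $t$ be the treewidth of the graph of $\Delta_C$. The least $N$ such that $(\mathrm R_N)$ holds at all local weakly efficient solutions of all $1$-continuous problems, for all approximations, is $t$ or $t+1$. The same bounds hold for finite dimensional problems with $W^{1,p}$ data, $1\le p<2$.*

*Proof.* The upper bound follows from Lemma 2.7(ii), Theorem 3.1 and Proposition 2.3. Let $1\le N\le t-1$. It suffices to carry out Step 1 of Theorem 3.4 for $k=1$, since Step 2 uses nothing else. Fix a bramble of order $t+1$.

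For $T\in\mathcal T_N$, call an edge *cut* if its relative interior contains an entry of $T$. Delete the cut edges and the vertices that are entries of $T$. The remaining graph $\mathcal G_T$ misses $\operatorname{co}T$, because vertices and edges are faces.

Form a set $S$ from the deleted vertices and one endpoint of each cut edge. It has at most $N$ elements. The members of the bramble that miss $S$ lie in one component $\mathcal G_T^0$ of $\mathcal G_T$. This component does not depend on the choice of endpoints. Indeed, two sets $S$ that differ in one choice have a union of at most $N+1\le t$ vertices, which some member misses.

If $T'$ is close to $T$, the smallest face containing an entry of $T'$ contains the corresponding entry of $T$. Hence $\mathcal G_T\subseteq\mathcal G_{T'}$, and the set $S'$ for $T'$ can be chosen inside $S$. So $\mathcal G_T^0\subseteq\mathcal G_{T'}^0$. We can therefore cover $\mathcal T_N$ by finitely many closed sets, on each of which one fixed vertex belongs to $\mathcal G_T^0$. These vertices define $\chi[T]$, and ($\beta$) holds by compactness.

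For level $i=1$, the covering argument of Step 1 applies once we know that any $\mathcal G_T^0$ and $\mathcal G_{T'}^0$ can be joined outside $\operatorname{co}T\cap\operatorname{co}T'$. This is clear if they intersect. Otherwise form $S$ by choosing endpoints in $\mathcal G_T^0$ whenever possible, and form $S'$ likewise. Two members of the bramble missing $S$ and $S'$, respectively, are joined by an edge $[a,a']$ with $a\in\mathcal G_T^0\setminus S$ and $a'\in\mathcal G_{T'}^0\setminus S'$. By the choice of endpoints, this edge is cut by neither list. It meets $\operatorname{co}T$ at most in $a'$ and $\operatorname{co}T'$ at most in $a$, so it misses their intersection. □

If $\Delta_C$ is a four-dimensional cyclic polytope with $q$ vertices, its graph is complete. Then at least $q-1$ multipliers are needed for $W^{1,1}$ data, although $\kappa_5=0$. So the "if" parts of Theorem 3.5 do not extend to all cones.

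## 4. Second-order optimality conditions

In this section $(A_f,B_f)$ and $(A_g,B_g)$ are second-order approximations at $x_0$, with $A_f,A_g,B_g$ bounded. The set $B_f$ is either bounded or asymptotically p-compact in the sense of [16]. Of the latter property we use only this part: if $M_i\in B_f$ and $\|M_i\|\to\infty$, then a subsequence of $M_i/\|M_i\|$ converges pointwise to a nonzero limit. Let $B_f^\infty$ be the set of these limits. It is empty when $B_f$ is bounded.

For a sequence $(t_i,v_i)\to(0^+,v)$ put
$$S_f=\Big\{y\ \Big|\ \sup_{P\in A_f}\operatorname{dist}(t_iPv_i+t_i^2y,-C)=o(t_i^2)\Big\},$$
$$S_g=\Big\{z\ \Big|\ \sup_{Q\in A_g}\operatorname{dist}(g(x_0)+t_iQv_i+t_i^2z,-K)=o(t_i^2)\Big\}.$$
Call the sequence *critical* if both sets are nonempty, and let $\sigma_f,\sigma_g$ be their support functions. These are the envelope-like terms; compare [15, 20] for smooth data. For instance, if $v_i=v$, $A_fv\subseteq-C$ and $A_gv\subseteq-K$, then the sequence is critical and $\sigma_f,\sigma_g\ge0$.

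We say that *rule* $(\mathrm S_N)$ holds if, for every critical sequence, at least one of the following is true.

(I) There are $(y_j^*,z_j^*)\in C^*\times K^*$, $j=1,\dots,N$, not all zero, and $P_j\in\operatorname{cl}\operatorname{co}A_f$, $Q_j\in\operatorname{cl}\operatorname{co}A_g$, $M_j\in\operatorname{cl}B_f$, $M_j'\in\operatorname{cl}B_g$, which satisfy (7) and

$$\sum_{j=1}^N\big(\langle y_j^*,M_j(v,v)\rangle+\langle z_j^*,M_j'(v,v)\rangle\big)\ge\sum_{j=1}^N\big(\sigma_f(y_j^*)+\sigma_g(z_j^*)\big). \tag{10}$$

(II) There are $M\in B_f^\infty$ and $y^*\in C^*\setminus\{0\}$ with $\langle y^*,M(v,v)\rangle\ge0$.

For a critical sequence and $\mu\in\Delta_C$, set
$$\psi(w,\mu)=\sup_{P\in A_f}\langle\mu,Pw\rangle,\qquad\beta(\mu)=\sup_{M\in B_f}\langle\mu,M(v,v)\rangle,\qquad\sigma(\mu)=\sigma_f(\mu).$$
Use the same formulas with $g$ on $\Delta_K$, and let
$$\Omega=\{(w,\mu)\mid\psi(w,\mu)+\beta(\mu)<\sigma(\mu)\}.$$

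**Lemma 4.1.** *If* (II) *fails, then $\Omega$ is a descent set. If in addition $\bigcap_{\mu\in T}\Omega_\mu=\emptyset$ for some $T\in\mathcal T_N$, then* (I) *holds.*

*Proof.* There is $R>0$ such that

$$\langle\mu,M(v',v')\rangle\le-\|M\|/R \tag{11}$$

whenever $\mu\in\Delta_C$, $M\in B_f$, $\|M\|\ge R$ and $\|v'-v\|\le1/R$. Otherwise, dividing by $\|M\|$ and letting $R\to\infty$ along a subsequence would give (II).

By (11), the supremum defining $\beta$ can be restricted to a bounded set independent of $\mu$. So $\beta$ is continuous and is attained on $\operatorname{cl}B_f$ or $\operatorname{cl}B_g$. As $\sigma$ is lower semicontinuous, $\Omega$ is open. Its sections are convex.

We check (3) with $a_i=x_0+t_iv_i$ and $s_i=t_i^2$. Take a point of $\Omega$ over $\Delta_C$. Choose $y\in S_f$ and $c>0$ such that
$$\psi(w,\mu)+\beta(\mu)-\langle\mu,y\rangle\le-2c$$
on a bounded neighborhood of it. Put $x=a_i+s_iw$ and $v'=v_i+t_iw$. The second-order expansion and the definition of $S_f$ give, uniformly on this neighborhood,
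$$\langle\mu,f(x)\rangle\le t_i^2\big(\langle\mu,Pw+M(v',v')-y\rangle+o(1)\big),$$
where $P\in A_f$ and $M\in B_f$ depend on $x$.

Fix a sufficiently large $R'\ge R$ and let $i$ be large. If $\|M\|\ge R'$, the right side is at most $-t_i^2\|M\|/(2R)$ by (11), while $\|f(x)\|\le c'\|M\|$. If $\|M\|\le R'$, the right side is at most $-ct_i^2$, and $f(x)$ is bounded. Both cases give (3). Over $\Delta_K$ the argument is the same, and only the bounded case occurs.

Now let $T$ be as stated. Discard its entries with $\sigma(\mu)=\infty$, whose sections equal $X$. Apply Lemma 2.10 to the convex hull of the union of the sets
$$(\mu\circ\operatorname{cl}\operatorname{co}A)\times\{\beta(\mu)-\sigma(\mu)\},$$
where $A$ is $A_f$ or $A_g$ as appropriate. This yields the equation in (7) and inequality (10).

It remains to prove complementarity. For $z\in S_g$ and real $a$,
$$g(x_0)+t_iQv_i+t_i^2(z+ag(x_0))=(1+at_i^2)\big(g(x_0)+t_iQv_i+t_i^2z\big)+O(t_i^3).$$
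So $z+ag(x_0)\in S_g$. Hence $\sigma_g(z^*)<\infty$ forces $\langle z^*,g(x_0)\rangle=0$. □

### 4.1. The first-order differentiable case

When $F$ is differentiable at $x_0$, the number of terms is bounded for all cones.

**Theorem 4.2** (Necessary condition for the first-order differentiable case). *Let $x_0\in\mathrm{LWE}(f,g)$, $A_f=\{f'(x_0)\}$ and $A_g=\{g'(x_0)\}$. If $F$ is $k$-continuous near $x_0$ and $N+k>\operatorname{rank}F'(x_0)$, then $(\mathrm S_N)$ holds. In alternative* (I), *the sum $(y^*,z^*)=\sum_j(y_j^*,z_j^*)$ is nonzero and satisfies $y^*\circ f'(x_0)+z^*\circ g'(x_0)=0$.*

*Proof.* The sections of $\Omega$ are invariant under translation by $\ker F'(x_0)$. Apply Lemmas 4.1 and 2.9(b). The sum is nonzero because $D^*$ is pointed. □

Thus a single Fritz John multiplier works for each critical sequence, provided that it is split into $N$ parts, each with its own second-order term. We do not claim that this $N$ is always the least possible, but the splitting cannot be avoided.

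**Example 4.3.** Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $Z=\{0\}$, $x_0=0$ and
$$f(x)=(x_2,-x_2)+x_1^2\,b(x),$$
where $b$ takes values in the segment $I$ joining $(1,-2)$ and $(-2,1)$. Then $f'(0)$ has rank one, and we may take $B_f=\{(x,x')\mapsto x_1x_1'a\mid a\in I\}$.

For $v_i=v=(1,0)$ we have $\sigma_f=0$ on $C^*$. Up to scaling, the only multiplier is $y^*=(1,1)$, and $\langle y^*,M(v,v)\rangle=-1$ for all $M\in B_f$. So $(\mathrm S_1)$ fails, and Theorem 4.2 rejects $x_0$ for every $b\in W^{1,1}_{\rm loc}$.

If instead $b=(1,-2)$ for $x_2\ge0$ and $b=(-2,1)$ for $x_2<0$, then $x_0$ is weakly efficient. In this case (10) holds with the splitting $y^*=(1,0)+(0,1)$.

### 4.2. The nondifferentiable case

Without differentiability, the threshold (2) reappears.

**Theorem 4.4** (Necessary condition for the nondifferentiable case).

(i) *Let $x_0\in\mathrm{LWE}(f,g)$ and let $F$ be $k$-continuous near $x_0$. If $(C,K)$ has $(k,N)$-traps, then $(\mathrm S_N)$ holds.*

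(ii) *Assume that $C^*,K^*$ are triangular, or that $N\le2$. Consider all problems with these cones, with approximations as in this section. Rule $(\mathrm S_N)$ holds at all local weakly efficient solutions of $k$-continuous problems if and only if $k\ge\kappa_N$. For $1\le p<\infty$, it holds at all such solutions of finite dimensional problems with $W^{1,p}$ data if and only if $p\ge\kappa_N$.*

*Proof.* Part (i) follows from Lemmas 4.1 and 2.9(a). Together with Lemma 2.7(i) and Proposition 2.3, it gives sufficiency in (ii).

For necessity, take the problem of Theorem 3.4 with the given $k$, or with $k=\kappa_N-1$ in the Sobolev case. Add one variable on which $F$ does not depend, and let $v_i=v$ be its unit vector. Since $F(x)\in Ax$ exactly, we may take $B_f$ and $B_g$ to be $\{0\}$. Every sequence $(t_i,v)$ is critical, because $Av=\{0\}$. Alternative (II) is void, and (I) is excluded by Theorem 3.4(ii). □
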